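# Exact approximation thresholds for power outage recovery in networks with a fixed number of levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha, Moss, Naor and Schieber gave a $(1-1/e)$-approximation for budgeted outage recovery in bipartite networks, where the failed relays form one level. They also gave a logarithmic approximation for minimum weighted latency in these networks. We determine how far both guarantees can be improved, and what remains of them with $d$ levels, for every fixed $d$.

In *cascades*, which are undirected networks formed by hanging bipartite networks from the customers of other bipartite networks, the threshold of the budgeted problem is $\tau_d$, where $\tau_0=1$ and $\tau_{i+1}=\tau_i(1-e^{-1/\tau_i})$. In arbitrary layered networks in which power flows only away from the generator, it is $\rho_d$, where $\rho_0=1$ and $\rho_{i+1}=1-e^{-\rho_i}$. The latency threshold in the latter networks is $4/\rho_{d-1}$, which is $4$ for bipartite networks. Beating any of these thresholds by a constant is NP-hard. Randomized polynomial time algorithms come within any fixed $\varepsilon$ of them without exceeding the budget.

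## 1 Introduction

A major storm seldom damages only one tier of a power grid. A customer may have to wait for a transmission line, a substation and a feeder, and at every tier there may be several ways to restore the supply. A utility with few crews must coordinate its choices across the tiers. In this paper we compute what each additional tier costs in approximability.

### 1.1 The model and problems

We follow Guha, Moss, Naor and Schieber [GMNS99]. A network has a generator, failed relays with repair costs, and customers with weights. Power may pass through customers. The *budgeted problem* asks for repairs of total cost at most $B$ that reconnect the largest weight. The *minimum weighted latency problem* allows repairs of cost $B$ on each day, and minimizes the weighted sum of the reconnection days.

A bipartite network consists of the generator, a layer of relays and a layer of customers. We allow $d$ such pairs of layers, and study two classes.

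- In a *cascade*, each customer may act as the generator of its own network of the same kind. Our results for cascades hold in the undirected model of [GMNS99].
- In a *layered network*, consecutive layers are joined arbitrarily, and power may flow only away from the generator. For $d\ge2$ this one-way rule is an addition to the model.

For $d=1$, both classes are exactly the bipartite networks.

The budgeted threshold for $d=1$ is $1-1/e$ [GMNS99, KMN99, Fe98]. For general undirected networks, there is an $O(\varepsilon^{-2}\log n)$-approximation using budget $(1+\varepsilon)B$ [BHL13]. Kortsarz and Nutov [KN11] proved an $\Omega(\log\log n)$ lower bound, even with constant overspending, unless NP has quasi-polynomial algorithms. This is the closest earlier result to our lower bound for cascades.

Layered networks are related to directed and group Steiner trees. There, recursive greedy and randomized rounding lose a factor linear in the depth [C+99, GKR00], and Halperin and Krauthgamer [HK03] proved polylogarithmic hardness. These results concern orders of growth. We know of no earlier determination of the threshold for either of our classes with $d\ge2$.

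Bipartite latency contains min sum set cover, so a ratio below $4$ is NP-hard [FLT04]. Applying the budgeted algorithm each day gives ratio $4e/(e-1)\approx6.33$, by the analysis of approximate greedy orderings [HHL22].

### 1.2 Results

The first few thresholds are as follows.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Cascades, budgeted: $\tau_d$ | 0.632 | 0.502 | 0.434 | 0.390 |
| Layered, budgeted: $\rho_d$ | 0.632 | 0.469 | 0.374 | 0.312 |
| Layered, latency: $4/\rho_{d-1}$ | 4 | 6.33 | 8.54 | 10.69 |

The algorithms come within $\varepsilon$ of these values, in time polynomial for fixed $d$ and $\varepsilon$.

**Cascade networks:** We prove that exceeding $\tau_d$ by a constant is NP-hard, and give a matching randomized algorithm. More generally, we find the threshold when the algorithm may spend $\lambda B$, for every fixed rational $\lambda\ge1$. This includes the doubled budget that [GMNS99] uses for general networks.

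**Layered networks:** With budget $\lambda B$ the threshold is $1-e^{-\lambda\rho_{d-1}}$, and a deterministic algorithm approaches it. Composing covering instances to amplify hardness is a known idea [HK03]. Our product construction is closest to that of Krishnaswamy and Sviridenko [KS12] for multilevel facility location. The algorithm combines recursive greedy with the bound for approximate greedy steps of [HP98]. To make the lower bounds exact in both classes, we choose the costs of the levels so that shifting budget between levels cannot help.

**Latency:** We prove the lower bound $4/\rho_{d-1}$ for layered networks and match it with a randomized algorithm. The main difficulty is that repairs must be packed into days, and direct packing would lose a factor of two. The case $d=1$ answers the first open question of [GMNS99] for bipartite latency: the logarithmic factor can be improved to $4+\varepsilon$, but not below $4$ unless P = NP.

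Section 2 contains the definitions. Sections 3 and 4 treat cascades and layered networks, and Section 5 lists open problems.

## 2 Problem statement

A *layered network with $d$ levels* has layers
$$C_0=\{s\},\ R_1,\ C_1,\ \dots,\ R_d,\ C_d .$$
Edges join consecutive layers, and every vertex other than the generator $s$ has a neighbor in the preceding layer. The vertices of $R_i$ are failed relays with nonnegative rational costs. For $i\ge1$, the vertices of $C_i$ are customers with nonnegative rational weights. The total weight is $W$.

A path is *descending* if each step moves to the next layer. A set $X$ of relays *reconnects* a customer if some descending path from $s$ to that customer has all its relays in $X$. Let $w(X)$ be the reconnected weight, and let
$$P(b)=\max\{w(X):\mathrm{cost}(X)\le b\}.$$

A *cascade* with no levels is a single vertex, its root. A cascade with $d$ levels consists of a root $s$, relays $R_1$ all adjacent to $s$, and customers $C_1$ joined arbitrarily to $R_1$. In addition, each $c\in C_1$ is the root of a cascade $G_c$ with $d-1$ levels, and these cascades are disjoint.

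In a cascade, the restriction to descending paths has no effect. A simple path from $s$ into $G_c$ must enter $c$ from a relay of $R_1$, and that relay is adjacent to $s$. The claim follows by induction inside $G_c$.

**The budgeted problem:** Given $B$, find $X$ with $\mathrm{cost}(X)\le B$ that maximizes $w(X)$. With *overspending* $\lambda$, the algorithm may spend $\lambda B$ but is still compared with $P(B)$.

**The minimum weighted latency problem:** Every relay costs at most $B$. Partition the relays into days $X_1,X_2,\dots$, each of cost at most $B$. The latency of a customer is the first $t$ such that $X_1\cup\dots\cup X_t$ reconnects it. Minimize the weighted sum of latencies, whose optimum we denote by $L^*$.

Throughout, $d$, the rational $\lambda\ge1$, and $\varepsilon>0$ are fixed. Constants in $O(\cdot)$ may depend on $d$ and $\lambda$ only. To *guess* an object is to try polynomially many possibilities. The randomized algorithms fail with exponentially small probability.

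Our reductions start from the following form of Feige's theorem.

**Theorem 1 ([Fe98, FLT04])** *For every $\varepsilon>0$, given a family of subsets of a universe $U$ and an integer $k$, it is NP-hard to distinguish between these cases.*

- *Yes: some $k$ sets cover $U$.*
- *No: for every $m$, any $m$ sets cover at most a fraction $1-e^{-m/k}+\varepsilon$ of $U$.*

In [FLT04] the bound is $1-(1-1/k)^m+\varepsilon$, for $m$ up to any constant multiple of $k$. The form above follows because bounded $k$ can be handled by enumeration, and the bound is trivial for $m\ge k\ln(1/\varepsilon)$. We may assume that every element belongs to some set.

## 3 Cascade networks

Define
$$\tau_0(\lambda)=1,\qquad \tau_i(\lambda)=\tau_{i-1}(\lambda)\left(1-e^{-\lambda/\tau_{i-1}(\lambda)}\right).$$
Thus $\tau_d=\tau_d(1)$.

### 3.1 The lower bound

View an instance of Theorem 1 as a bipartite network whose relays are the sets and whose customers are the elements. Attach one copy to $s$. For $i=1,\dots,d-1$, attach a new copy to every customer of $C_i$. Then $|C_i|=|U|^i$.

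Customers in $C_d$ have weight one, and the others have weight zero. A relay in $R_i$ costs $\beta_i/(k|U|^{i-1})$, where the positive numbers $\beta_i$ sum to one and are chosen below. The budget is $B=1$.

**Theorem 2** *For cascades with $d\ge1$ levels, it is NP-hard to distinguish $P(B)=W$ from $P(\lambda B)\le(\tau_d(\lambda)+\varepsilon)W$.*

**Proof:** In the Yes case, repair a cover of size $k$ in every copy. This costs $\sum_i\beta_i=1$ and reconnects every customer.

In the No case, consider a solution that repairs $x_ik|U|^{i-1}$ relays of $R_i$, where $\sum_i\beta_ix_i\le\lambda$. Let $y_i$ be the reconnected fraction of $C_i$, with $y_0=1$. Put
$$\psi(x,y)=y(1-e^{-x/y}),\qquad \psi(x,0)=0 .$$
The copies on level $i$ whose roots are reconnected contain, on average, at most $kx_i/y_{i-1}$ repaired relays. Jensen's inequality gives
$$y_i\le\psi(x_i,y_{i-1})+\varepsilon .$$

The function $\psi$ is concave, being the perspective of a concave function. Its partial derivatives are $e^{-x/y}$ and $1-(1+x/y)e^{-x/y}$, and both lie in $(0,1)$ for $x,y>0$. Define $\Phi_0=1$ and $\Phi_i=\psi(x_i,\Phi_{i-1})$. By induction, $\Phi=\Phi_d$ is a concave function of $x=(x_1,\dots,x_d)$, and
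$$y_d\le\Phi(x)+d\varepsilon .$$

At $(\lambda,\dots,\lambda)$ the value of $\Phi$ is $\tau_d(\lambda)$. Its gradient $\gamma$ there has positive coordinates; let $\Gamma$ be their sum. Concavity gives
$$\Phi(x)\le\tau_d(\lambda)+\sum_i\gamma_ix_i-\lambda\Gamma .$$
Taking $x=0$ shows that $\lambda\Gamma\le1$.

Choose rational $\beta_i$ that sum to one and satisfy $\gamma_i\le(1+\varepsilon)\Gamma\beta_i$. Then $\sum_i\gamma_ix_i\le(1+\varepsilon)\lambda\Gamma$, and therefore $y_d\le\tau_d(\lambda)+(d+1)\varepsilon$. Rescale $\varepsilon$. $\square$

### 3.2 A matching algorithm

Dividing the sequence $\tau_1(\lambda),\tau_2(\lambda),\dots$ by its first term shows that
$$\tau_d(\lambda)=\theta\,\tau_{d-1}(\lambda/\theta)\qquad\text{for }\theta=1-e^{-\lambda}. \tag{1}$$
This suggests reaching a fraction $\theta$ of the cascades $G_c$ used by the optimum, and spending the savings inside those reached. To keep the budget exactly, we minimize cost for a given target weight. In this subsection the root may have a weight, which is collected for free.

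**Lemma 3** *There is a randomized polynomial time algorithm that, given a cascade with $d$ levels and a target $Q\le W$, reconnects weight at least $(\tau_d(\lambda)-\varepsilon)Q$. Its cost is at most $\lambda$ times the minimum cost of reconnecting weight $Q$.*

**Proof:** We use induction on $d$, for all $\lambda$ and $\varepsilon$ together. The case $d=0$ is trivial. For $d\ge1$, subtract the weight of the root from $Q$. If nothing remains we are done. Otherwise scale the weights so that $Q=1$.

Let $\delta$ be a small rational, $\eta=\delta^3/4$ and $n=|C_1|$. By (1) and continuity, there is a rational $\theta\le1-e^{-\lambda}$ such that $\lambda'=\lambda/\theta$ satisfies
$$\theta\,\tau_{d-1}(\lambda')\ge\tau_d(\lambda)-\delta .$$

A *quota* for $c\in C_1$ is a multiple of $\eta/n$ in $[0,1]$ that does not exceed the weight of $G_c$. For every $c$ and every quota $p$, solve $G_c$ recursively with target $p$ and error $\delta$, once with $\lambda$ and once with $\lambda'$. Let $m_c(p)$ be the cost of the second solution, with $m_c(0)=0$.

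Fix an optimal solution. Let $S^*$ be its relays in $R_1$. For each customer $c$ adjacent to $S^*$, let $b_c$ be the amount it spends in $G_c$. Choose quotas $p_c$, each at most the weight it collects in $G_c$, with
$$1-\eta\le\sum_cp_c\le1 .$$
The algorithm has four steps.

*Step 1: Large quotas.* At most $1/\eta$ customers have $p_c>\eta$. Guess them, their quotas, and one adjacent relay of $S^*$ for each. Repair these relays and use the first recursive solution in each such $G_c$. That solution costs at most $\lambda b_c$. It collects at least $(\tau_d(\lambda)-\delta)p_c$, since $\tau_{d-1}(\lambda)\ge\tau_d(\lambda)$.

Remove these customers from $C_1$. Let $Z$ be the set of remaining customers adjacent to $S^*$, and let $V=\sum_{c\in Z}p_c$.

*Step 2: Small quotas.* We assign quotas to all remaining customers without knowing $Z$. Call a vector $v$ *$\nu$-optimal* if every $v_c$ minimizes $m_c(p)-\nu p$ over the quotas $p\le\eta$.

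The zero vector is $0$-optimal. Increase $\nu$, and at each breakpoint raise the affected coordinates one at a time. This gives a polynomial list of vectors, each $\nu$-optimal for some $\nu\ge0$. The list ends with the largest allowed quotas.

Take the last vector in the list for which $V'=\sum_{c\in Z}v_c\le V$. Then $V'\ge V-\eta$, and $\nu$-optimality gives
$$\sum_{c\in Z}m_c(v_c)\le\sum_{c\in Z}m_c(p_c)-\nu(V-V')\le\lambda'\sum_{c\in Z}b_c. \tag{2}$$
Guess $v$ and $V'$.

*Step 3: Influential relays.* Let $H$ initially be the relays of $R_1$ repaired in Step 1. Call a relay *influential* if the customers adjacent to it, but not to $H$, have total $v$-value more than $\eta$. Add influential relays of $S^*$ to $H$, one at a time, until none is left. Since $V'\le1$, we end with $|H|\le2/\eta$.

Guess $H$, repair it, and discard all relays that are still influential. Over the remaining relays of $R_1\setminus H$, solve
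$$
\begin{aligned}
\min\quad&\lambda\sum_r\mathrm{cost}(r)\,x_r+\theta\sum_cm_c(v_c)\,y_c\\
\text{s.t.}\quad&\sum_cv_cy_c=V',\qquad 0\le y_c\le1,\qquad x_r\ge0,\\
&y_c\le\sum_{r\sim c}x_r\quad\text{for each $c$ not adjacent to $H$.}
\end{aligned}
$$
The sets $S^*\setminus H$ and $Z$ give a feasible point. By (2), the optimum $\Lambda$ satisfies
$$\Lambda\le\lambda\Big(\mathrm{cost}(S^*\setminus H)+\sum_{c\in Z}b_c\Big).$$

*Step 4: Rounding.* Repair each remaining relay independently with probability $\min\{1,(1-\delta)\lambda x_r\}$. A customer $c$ is reached with probability
$$q_c\ge1-e^{-(1-\delta)\lambda y_c}\ge(1-\delta)\theta y_c .$$
Using an independent coin, *keep* a reached customer with probability $(1-\delta)\theta y_c/q_c$. For every kept customer, use the second recursive solution with target $v_c$.

The expected cost of this step is at most $(1-\delta)\Lambda$. By Markov's inequality, its cost is at most $\Lambda$ with probability at least $\delta$.

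Let $F$ be the sum of $v_c$ over the kept customers, so $\mathbb E F=(1-\delta)\theta V'\le1$. Switching off one relay or one coin decreases $F$ by at most $\eta$, and these decreases sum to at most $2F$. The Efron–Stein inequality bounds the variance by the expected sum of their squares, so $\mathrm{Var}\,F\le2\eta$. Hence
$$\Pr[F<\mathbb E F-\delta]\le2\eta/\delta^2=\delta/2 .$$

With probability at least $\delta/2$, the step costs at most $\Lambda$ and $F\ge\theta V-3\delta$. The total cost is then at most $\lambda$ times the optimum. The total weight is at least
$$(\tau_d(\lambda)-\delta)\sum_{p_c>\eta}p_c+(\tau_{d-1}(\lambda')-\delta)F\ \ge\ \tau_d(\lambda)-O(\delta).$$

Choose $\delta$ small enough, repeat Step 4 for every guess, and return the cheapest solution found that has the required weight. $\square$

Try geometrically spaced targets $Q$ and retain the best solution of cost at most $\lambda B$. This proves the following.

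**Theorem 4** *For cascades with $d$ levels, a randomized polynomial time algorithm finds a solution of cost at most $\lambda B$ and weight at least $(\tau_d(\lambda)-\varepsilon)P(B)$.*

## 4 Layered networks

### 4.1 The budgeted problem

We first build networks that are hard for all budgets at once. This stronger property is needed for latency.

**Lemma 5** *For layered networks with $d\ge1$ levels and relay costs at most one, it is NP-hard to distinguish $P(1)=W$ from*
$$P(b)\le(1-e^{-\rho_{d-1}b}+\varepsilon)W\quad\text{for all }b\ge0 .$$

**Proof:** From an instance of Theorem 1 we build networks $G_1,G_2,\dots$, in which the last layer has unit weights and all other weights are zero. We first allow real costs and prove the bound for $G_d$ with error $d\varepsilon$. The network $G_1$ is the set system, with relay costs $1/k$.

Let $d\ge2$. The strictly concave function $1-e^{-\rho_{d-2}b}$ vanishes at $0$ and equals $\rho_{d-1}$ at $1$. Its tangent at $1$ therefore gives a $\beta\in(0,1)$ with
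$$1-e^{-\rho_{d-2}b}\le\rho_{d-1}\big(\beta+(1-\beta)b\big)\quad\text{for all }b\ge0. \tag{3}$$

Let $C$ be the last layer of $G_{d-1}$. For each set $S$, join $s$ to a relay $r_S$ of cost $\beta/k$. Below $r_S$ put a customer of weight zero. It acts as the generator of a private copy of $G_{d-1}-C$, whose costs are multiplied by $(1-\beta)/k$.

The last layer of $G_d$ is $U\times C$. Join $(u,c)$ to the copy of a relay $r$ under $r_S$ whenever $u\in S$ and $r$ is adjacent to $c$ in $G_{d-1}$. The size is polynomial for fixed $d$.

In the Yes case, choose $k$ covering sets and use the Yes solution of $G_{d-1}$ under each. This costs at most one and reconnects $U\times C$.

In the No case, fix a solution $X$. For each $S$ with $r_S\in X$, let $X_S$ be the relays of $G_{d-1}$ chosen under $r_S$. Let $b_S$ be their cost in $G_{d-1}$, and put $q_S=1-e^{-\rho_{d-2}b_S}$. For all other sets put $X_S=\emptyset$ and $q_S=0$.

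If $(u,c)$ is reconnected, then $\bigcup_{S\ni u}X_S$ reconnects $c$ in $G_{d-1}$. By induction, the reconnected fraction of $\{u\}\times C$ is at most
$$1-\prod_{S\ni u}(1-q_S)+(d-1)\varepsilon .$$

The average of $1-\prod_{S\ni u}(1-q_S)$ over $u$ is the expected fraction of $U$ covered when each $S$ is drawn independently with probability $q_S$. By the No condition and Jensen's inequality, it is at most
$$1-\exp\Big(-\sum_Sq_S/k\Big)+\varepsilon .$$
By (3), $\sum_Sq_S/k\le\rho_{d-1}\,\mathrm{cost}(X)$. This completes the induction.

Finally, round each of the $d$ cost values down to a rational, by a factor of at most $1+\varepsilon$. The Yes case is preserved, and the No bound grows by at most $\varepsilon$. Rescale $\varepsilon$. $\square$

A *branch* with top relay $r$ is a set of relays that contains $r$ and in which every relay is reachable from $r$ by a descending path using relays of the set. It *serves* the customers reachable in this way.

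**Theorem 6** *Consider layered networks with $d\ge1$ levels, and let $g=1-e^{-\lambda\rho_{d-1}}$. It is NP-hard to distinguish $P(B)=W$ from $P(\lambda B)\le(g+\varepsilon)W$. A deterministic polynomial time algorithm finds weight at least $(g-\varepsilon)P(B)$ at cost at most $\lambda B$.*

**Proof:** Hardness follows from Lemma 5. We construct the algorithm by induction on $d$. Let $\delta$ be a small constant.

For $r\in R_i$, merge the customers immediately below $r$ into a generator. What lies below it is a network with $d-i$ levels. Induction with $\lambda=1$ therefore provides a *branch oracle*. For any costs, weights and bound $b$, the oracle finds a branch with top $r$ and cost at most $b$ that serves at least a fraction $\rho_{d-i}-\delta$ of the maximum weight. For $i=d$ the oracle is trivial.

Fix an optimal solution of weight $P=P(B)$, and a tree of descending paths to the vertices it reaches. Let $H$ be the set of relays whose subtrees have weight more than $\delta P$. It contains the relay ancestors of each of its members, and $|H|\le d/\delta$.

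The other relays of the tree form branches $O_1,\dots,O_m$. Each hangs from $s$ or from a customer reconnected by $H$, and its subtree has weight at most $\delta P$. Their total cost is at most $B'=B-\mathrm{cost}(H)$.

Guess $H$ and a number $P'\in[P,2P]$, and start with $X=H$. Define the *gain* of a branch to be the disconnected weight that it serves, truncated at $\delta P'$. The gains of $O_1,\dots,O_m$ sum to at least $P-w(X)$.

Call the oracle with the weights of the disconnected customers. Do this for every relay immediately below $s$ or below a customer reconnected by $H$, using $b=0$ and a geometric grid of bounds with ratio $1+\delta$. Select the branch of positive gain with the best ratio of gain to cost.

While $w(X)<P$, the selected branch either costs nothing or has ratio at least
$$\alpha'\,\frac{P-w(X)}{B'},\qquad\text{where }\alpha'=\frac{\rho_{d-1}-\delta}{1+\delta}.$$
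Keep adding selected branches to $X$. Stop when no gain is possible, or when the next branch would raise their total cost above $\lambda B'$. Every step reconnects a new customer, so there are polynomially many steps.

If we stop with $w(X)<P$, then $B'>0$ and a branch was rejected. Subtracting the gain of a selected branch of cost $b$ multiplies the deficit $P-w(X)$ by at most $e^{-\alpha'b/B'}$. The rejected branch has gain at most $\delta P'$, so
$$P-w(X)-\delta P'\le Pe^{-\alpha'\lambda}.$$
Thus $w(X)\ge(g-O(\delta))P$, at cost at most $\mathrm{cost}(H)+\lambda B'\le\lambda B$. $\square$

### 4.2 The minimum weighted latency problem

From now on, $\alpha=\rho_{d-1}$ and the costs are scaled so that $B=1$. The lower bound uses disjoint copies with decreasing weights, as in [FLT04].

**Theorem 7** *For layered networks with $d\ge1$ levels, approximating the minimum weighted latency within $4/\rho_{d-1}-\varepsilon$ is NP-hard.*

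**Proof:** Let $M$ be a large constant. Take $M$ copies of the network of Lemma 5, with error $1/M$, and identify their generators. Scale copy $i$ to have total weight $i^{-2}$.

In the Yes case, the weight of copy $i$ can be reconnected on day $i$. Hence $L^*\le\ln M+1$.

In the No case, suppose that copy $i$ receives repairs of cost $b_i$ during the first $t$ days, where $1\le t\le M$. Then $\sum_ib_i\le t$, and the disconnected weight is at least $\sum_ii^{-2}e^{-\alpha b_i}-2/M$.

Put $m=\lceil\alpha t/2\rceil$. The inequality $e^z\ge1+z$ gives
$$
i^{-2}e^{-\alpha b_i}\ge
\begin{cases}
m^{-2}\big(1+2\ln(m/i)-\alpha b_i\big),& i\le m,\\
i^{-2}-m^{-2}\alpha b_i,& i>m.
\end{cases}
$$
Now sum over $i$, using $\sum_{i\le m}\ln(m/i)=m-O(\log 2m)$ and $2m\ge\alpha t$. The disconnected weight after day $t$ is at least
$$\frac{4}{\alpha t}-O\Big(\frac{\log 2t}{t^2}\Big)-\frac3M .$$
The weighted latency is the sum of the disconnected weights over all $t\ge0$. Therefore $L^*\ge(4/\alpha)\ln M-O(1)$, and the theorem follows for large $M$. $\square$

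### 4.3 A matching algorithm

The algorithm has three steps.

1. Guess the expensive part of the first days of an optimal schedule, and solve a linear program for the rest.
2. Let branches arrive at random times, at a rate proportional to $2/t$. This rate is the kernel of Bansal, Batra, Farhadi and Tetali [BBFT21] for min sum set cover.
3. Pack the arriving relays into days.

Assume that $\varepsilon$ is small, and put
$$\kappa=\frac{2}{(1-\varepsilon)\alpha},\qquad a=e^{\alpha/2}.$$
Let $T_0$ be a large integer depending on $d$ and $\varepsilon$, to be fixed in Lemma 10. We try each
$$T\in\{2^hT_0:1\le h\le\lceil1/\varepsilon\rceil\},\qquad\text{with }\delta=\frac{\varepsilon^3}{\kappa T}.$$
Let $N$ be the number of relays. We may assume that $N$ exceeds all these values of $T$, since otherwise we solve the instance by enumeration.

**Computing a fractional schedule**

Fix an optimal schedule with at most $N$ days. Let $\mathrm{day}(v)$ be the first day on which some descending path from $s$ to $v$ is fully repaired. Give $v$ its predecessor on such a path as its parent. In the resulting tree, the path to $v$ is fully repaired by $\mathrm{day}(v)$.

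Let $O_t$ be the set of relays $r$ with $\mathrm{day}(r)\le t$. Let $H$ consist of the relays of $O_T$ whose subtrees, restricted to $O_T$, cost more than $\delta$. It contains the relay ancestors of its members, and $|H|\le dT/\delta$.

Guess the sets $H_1,\dots,H_T$, where $H_i$ is the part of $H$ repaired on day $i$. We consider only guesses with $\mathrm{cost}(H_i)\le1$. A customer is *$i$-live* if $H_1\cup\dots\cup H_i$ reconnects it.

A *job of class $0$* is a branch with top in $R_1$. For $1\le i\le T$, a *job of class $i$* is a branch whose top is immediately below an $i$-live customer. Jobs of different classes are regarded as distinct. Put
$$\alpha_0=(1-\varepsilon)\alpha,\qquad \alpha_i=(1-\varepsilon)\rho_{d-2}\quad(i\ge1).$$
For $d=1$ there are no jobs of positive class, and we put $\alpha_i=1$ for $i\ge1$.

The linear program has two main kinds of nonnegative variables. The variable $x_{cij}$, for $1\le j\le N$ and $0\le i\le\min\{j,T\}$, says that $c$ is reconnected on day $j$ through class $i$. The variable $z_{Jt}$, for $1\le t\le N$, says that $J$ is one of the jobs that make up the first $t$ days. We minimize
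$$\sum_{c,i,j}w(c)\,\ell(j)\,x_{cij},\qquad\text{where }\ell(j)=2\kappa j+\min\{T,\,3j^2/T\},$$
subject to the following constraints.

- **(A)** For every $c$, $\ \sum_{i,j}x_{cij}=1$.
- **(B)** For every $i$, every $t$, and every $c$ that is not $i$-live,
$$\sum_{J\text{ of class }i\text{ serving }c}z_{Jt}\ \ge\ \alpha_i\sum_{j\le t}x_{cij}.$$
- **(C)** For $t<T$, only jobs of cost at most $\delta$ are allowed, and
$$\sum_J\mathrm{cost}(J)\,z_{Jt}\le\sum_{i\le t}\big(1-\mathrm{cost}(H_i)\big).$$
- **(D)** For $t\ge T$, $\ \sum_J\mathrm{cost}(J)\,z_{Jt}\le t$. Moreover, the *large* relays, those of cost more than $\varepsilon$, have a fractional packing into $t$ days when each relay $r$ is taken with multiplicity $\sum_{J\ni r}z_{Jt}$.

The packing in (D) uses one variable for every set of large relays that fits in a day. There are polynomially many such sets.

**Lemma 8** *For some $T$ and the correct guess, we can compute in polynomial time a feasible solution of value at most $(4/\alpha+O(\varepsilon))L^*$.*

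**Proof:** Let $\mathrm{LP}_1$ be the program with every $\alpha_i$ replaced by one. We first obtain a solution of $\mathrm{LP}_1$ from the optimal schedule.

Split $O_t\setminus H$ into maximal subtrees. Each is a job. Its class is $0$ if its top is in $R_1$, and otherwise is the day of the parent of its top. Give these jobs $z_{Jt}=1$. Then (C) and (D) hold.

If the parent of a customer $c$ is in $H$, take $x_{cij}=1$ for $i=j=\mathrm{day}(c)$. This customer is $i$-live. Otherwise take $j=\mathrm{day}(c)$, and let $i$ be the class of the job containing its parent. This class is the same for all $t\ge j$. Thus (A) and (B) hold.

For every $j$, the sum of $\min\{T,3j^2/T\}$ over the candidate values of $T$ is at most $8j$. For one of them, $\mathrm{LP}_1$ therefore has value at most $(2\kappa+8\varepsilon)L^*$.

We now use approximate separation in the dual, as in [FGMS06]. The dual constraint of $z_{Jt}$ has the form $\pi(J)\le p(J)$. Here $\pi(J)$ is the sum of the dual variables of (B) over the customers served by $J$, and $p(J)$ is a sum of nonnegative relay prices. There are only polynomially many other dual constraints.

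For each $t$, each class and each top relay, call the branch oracle with weights $\pi$, using the bound zero and a fine geometric grid of bounds. For $t\ge T$, use the prices as costs. For $t<T$, the prices are proportional to the true costs, so use the true costs and bounds at most $\delta$. A job of positive class has its top below $R_1$, so the oracle has ratio arbitrarily close to $\rho_{d-2}$ or better for it.

These calls either find a violated constraint or certify that $\alpha_i\pi(J)\le p(J)$ for all allowed jobs of each class $i$. In the latter case, if the other dual constraints hold, multiplying the variables $\pi$ of class $i$ by $\alpha_i$ gives a feasible dual solution of $\mathrm{LP}_1$ with the same value.

Run the ellipsoid method, requiring a dual value slightly above the optimum of $\mathrm{LP}_1$. We guess this value to within a factor $1+\varepsilon$. No point can be accepted, so polynomially many generated constraints prove infeasibility. By duality, our program restricted to the corresponding jobs has a solution of at most the guessed value. $\square$

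We may assume that $z_{Jt}\le1$. We also split expensive jobs. List the relays of a job $J$ in preorder of a spanning tree of the branch. Cut the list into segments of cost in $[d/\varepsilon,d/\varepsilon+1)$, except that the last may be cheaper. Add to each segment the ancestors in $J$ of its first relay.

The resulting jobs have the same top and class as $J$, and together they serve the same customers. Each inherits the value $z_{Jt}$. At most $\varepsilon\,\mathrm{cost}(J)$ copies of relays were added. Now every job costs at most $d/\varepsilon+d$, and (D) holds with $(1+\varepsilon)t$ in place of $t$. The jobs in (C) are unchanged.

**Sampling the jobs**

During the time interval $[1,N)$, let the jobs arrive according to independent Poisson processes. The rate of $J$ at time $u$ is
$$\kappa\,z_{J\lfloor u\rfloor}/u .$$
Let $H_i$ arrive at time $ai$. Let $\sigma_c$ be the first time at which the relays that have arrived reconnect $c$, or $N$ if this does not happen earlier.

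Delaying $H_i$ by the factor $a$ will pay for packing it. The next lemma shows that the delay does no harm, because jobs below $H$ have fewer levels and are approximated better.

**Lemma 9** *For every customer $c$,*
$$\mathbb E\,\sigma_c\le2\sum_{i,j}j\,x_{cij},\qquad \Pr[\sigma_c\ge T]\le\sum_{i,j}x_{cij}\min\{1,\,3j^2/T^2\}.$$

**Proof:** Define $f_{0j}(u)=\min\{1,(j/u)^2\}$, and for $i\ge1$ define
$$
f_{ij}(u)=\begin{cases}1,&u<aj,\\(1-\alpha)(aj/u)^2,&u\ge aj.\end{cases}
$$
We claim that for $u<N$,
$$\Pr[\sigma_c>u]\le\sum_{i,j}x_{cij}f_{ij}(u). \tag{4}$$

If some $x_{cij}>0$ has $c$ being $i$-live and $u\ge aj$, the left side is zero. Suppose that there is no such term.

If $c$ is not $i$-live, then by (B) the number of jobs of class $i$ that serve $c$ and arrive by time $u$ is Poisson with mean at least
$$\kappa\alpha_i\sum_{j\le u}x_{cij}\ln(u/j).$$
When $u\ge ai$, any one of these jobs reconnects $c$. Since $i\le j$, it follows that
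$$\Pr[\sigma_c>u]\le\exp\Big(-\sum_{i,j}x_{cij}K_{ij}\Big).$$
Here $K_{ij}=\kappa\alpha_i\ln(u/j)$ if $i=0$ and $u\ge j$, or if $i\ge1$ and $u\ge aj$. Otherwise $K_{ij}=0$. By (A) and convexity, the bound is at most $\sum x_{cij}e^{-K_{ij}}$.

Since $\kappa\alpha_0=2$, we have $e^{-K_{0j}}=f_{0j}(u)$. A positive term with $i\ge1$ and $u\ge aj$ can occur only for $d\ge2$, by (B). In that case $\kappa\alpha_i\ge2$ and
$$a^{-\kappa\alpha_i}=e^{-\rho_{d-2}}=1-\alpha .$$
Thus $e^{-K_{ij}}\le f_{ij}(u)$, which proves (4).

The integral of $f_{0j}$ over $u\ge0$ is $2j$. For $i\ge1$, the integral of $f_{ij}$ is
$$aj(2-\alpha)=2j\,e^{\alpha/2}(1-\alpha/2)\le2j .$$
This proves the first assertion. The second follows from $f_{ij}(u)\le\min\{1,3j^2/u^2\}$ by letting $u$ increase to $T$. $\square$

**Packing the repairs into days**

For now, treat repeated copies of a relay as separate items. Process the arrivals before time $T$ in order. Each set $H_i$ opens a new day. Each job goes into an existing day that has room for it, and opens a new day only if there is none.

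At time $T$, give every set $H_i$ not yet placed a day of its own. Divide the remaining time into intervals $[u_h,u_{h+1})$, where $u_h=(1+\varepsilon)^hT$. Pack the relays of the jobs arriving in each interval into new days, using the asymptotic bin packing scheme of [FL81]. That scheme uses at most $1+\varepsilon$ times the optimal number of bins, plus a constant depending on $\varepsilon$.

Finally, append the missing relays, one per day. Keep only the first repair of each relay and delete empty days. This delays no repair, and leaves a feasible schedule of at most $N$ days.

**Lemma 10** *If $T_0$ is large enough, then with probability at least $1-2\varepsilon$ the following holds for all $u\in[1,N)$. Everything that arrives by time $u$ is repaired by day*
$$(1+O(\varepsilon))\,\kappa u+T\cdot\mathbf 1[u\ge T].$$

**Proof:** We treat the two periods separately.

*Before time $T$.* Let $A(v)$ be the total cost that arrives by time $v<T$. By (C), and because $\kappa\ln a\ge1$,
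$$
\begin{aligned}
\mathbb E A(v)&\le\kappa\sum_{i\le v}\big(1-\mathrm{cost}(H_i)\big)\ln(v/i)+\sum_{ai\le v}\mathrm{cost}(H_i)\\
&\le\kappa\sum_{i\le v}\ln(v/i)=\kappa\int_1^v\frac{\lfloor u\rfloor}{u}\,du\le\kappa(v-1).
\end{aligned}
$$
The process $A-\mathbb EA$ has independent increments. Its variance is at most $\delta\kappa T=\varepsilon^3$, since each job costs at most $\delta$. By Kolmogorov's inequality, with probability at least $1-\varepsilon$ we have $A(v)\le\kappa(v-1)+\varepsilon$ for all $v<T$.

Fix $u<T$. Let $v\le u$ be the last time a job opened a day, or $v=1$ if none did. When a job opens a day, all earlier days are filled beyond $1-\delta$. Afterwards, at most $u-v+1$ days are opened for sets $H_i$. Since $\kappa\ge2$, the number of days open at time $u$ is at most
$$\frac{\kappa(v-1)+\varepsilon}{1-\delta}+(u-v)+2\le(1+O(\varepsilon))\,\kappa u .$$

*From time $T$ on.* Consider the interval $[u_h,u_{h+1})$, and put $m=(1+\varepsilon)\kappa\varepsilon u_h$. By (D), the expected cost of the arriving jobs is at most $m$. Also, the expected multiplicities of their large relays have a fractional packing into $m$ days. Below, $K$ denotes constants that depend only on $d$ and $\varepsilon$.

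Sort the large relays by decreasing cost. Cut their expected multiplicities into groups of mass $\varepsilon m$, the last possibly smaller. If a relay straddles a boundary, assign its copies to the groups at random, in proportion. There are at most $\lceil\varepsilon^{-2}\rceil$ groups.

Jobs have bounded cost, so the arriving cost and the number of arrivals in each group have variance at most $Km$. By Chebyshev's inequality, with probability at least $1-K/m$, the cost is at most $(1+\varepsilon)m$ and every group has at most $(1+\varepsilon)\varepsilon m$ arrivals.

In this event, give each arrival in the first group its own day. For the others, scale the fractional packing by $1+\varepsilon$, and describe each of its days by the number of places it has for each group. There are at most $K$ such patterns. Round the multiplicity of each pattern up. The places of each group now suffice for the arrivals of the next group, whose costs are no larger.

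Add the small relays greedily. If they force a new day, then all days but the last are filled beyond $1-\varepsilon$. Hence $(1+O(\varepsilon))m+K$ days suffice, and the packing scheme achieves a bound of the same form.

The values of $m$ grow geometrically with $h$. Choose $T_0$ so large that $K\le\varepsilon m$ in every interval, and the failure probabilities sum to at most $\varepsilon$. For $u\ge T$, add the days opened before time $T$, at most $T$ days for the remaining sets $H_i$, and the days of all intervals with $u_h\le u$. The total is at most $(1+O(\varepsilon))\kappa u+T$. $\square$

**Theorem 11** *For layered networks with $d\ge1$ levels, a randomized polynomial time algorithm finds a schedule of weighted latency at most $(4/\rho_{d-1}+\varepsilon)L^*$. No day exceeds the budget.*

**Proof:** Take the guess of Lemma 8, and let $\mathcal E$ be the event of Lemma 10. On $\mathcal E$, the latency of $c$ is at most
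$$(1+O(\varepsilon))\,\kappa\sigma_c+T\cdot\mathbf 1[\sigma_c\ge T].$$
This also holds when $\sigma_c=N$, because the schedule has at most $N$ days.

Let $L$ be the weighted latency of the schedule. Lemmas 8 and 9 give
$$\mathbb E[L\cdot\mathbf 1_{\mathcal E}]\le(1+O(\varepsilon))\sum_{c,i,j}w(c)\,\ell(j)\,x_{cij}\le(4/\alpha+O(\varepsilon))L^* .$$
By Markov's inequality, $L\cdot\mathbf 1_{\mathcal E}$ exceeds $1+4\varepsilon$ times this bound with probability at most $1-3\varepsilon$. Since $\mathcal E$ fails with probability at most $2\varepsilon$, we have $L\le(4/\alpha+O(\varepsilon))L^*$ with probability at least $\varepsilon$.

Repeat the sampling for every guess, return the best schedule, and rescale $\varepsilon$. $\square$

## 5 Remarks and open problems

The two budgeted thresholds decay at very different rates. The number $\rho_d$ is the probability that a critical Poisson branching process survives $d$ generations. Since $1/\rho_{d+1}-1/\rho_d\to1/2$, we have $\rho_d\sim2/d$. For cascades, $u_d=1/\tau_d$ satisfies $u_{d+1}-u_d=u_d/(e^{u_d}-1)$, so $\tau_d\sim1/\ln d$.

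We have not determined the latency threshold for cascades with $d\ge2$. Theorem 11 applies to them, but for $d\ge2$ the networks of Theorem 7 are not cascades and rely on one-way flow. We also leave open the latency problem on trees of unbounded depth.

Finally, the exponents in our running times depend on $d$ and $\varepsilon$. It would be interesting to reach these thresholds with less enumeration, and to obtain ratio exactly $4$ for bipartite latency with a deterministic algorithm.
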